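\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Dl}{\underline{D}}
\newcommand{\tilt}{t_{\mathrm{tilt}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{One Barrier and One Speed Limit:\\ A Short Proof of the Collapse Law for Error-Penalized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A KL-anchored learner that is penalized for errors and allowed to abstain can drift toward refusing every prompt. The collapse law of Che, Yuan, Zhao and Yu quantifies the drift: after a transient, and until the learner begins to escape, its loss lies between $c_1/(t\log^2t)$ and $c_2/t$. We give a short proof. The loss is monotone, which traps the gate's bias in a region where the loss is comparable to the exponential of the bias. In that region a one-sided bound limits how fast the bias and the readout gain can fall. The argument never estimates a derivative in the feature parameters. It dispenses with three of the four additional hypotheses of the two-sided law and removes the logarithms, giving a loss of order exactly $1/t$. A first-order expansion locates the endpoint of the collapse, and continuous dependence shows that the endpoint stabilizes as the anchor weakens. We also specify when the transient ends, which the original statement leaves open, and show that some such specification is needed.
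\end{abstract}

\section{Introduction}

Suppose a correct answer earns $1$, a wrong answer costs $\lambda$, and abstaining earns nothing. The best policy answers when its chance of being right exceeds $\lambda/(1+\lambda)$ \citep{chow1970}, and such rules have been proposed as a remedy for hallucination \citep{kalai2025}. \citet{che2026} showed that gradient training can miss this policy for a very long time. If all prompts share one gate, the losing prompts close it for the profitable ones too. Their Theorem~1, the \emph{collapse law}, gives the rate of this process and the time at which it ends.

Their proof of the rate has four stages. It first derives a decay estimate for the gate's bias, using three conditions to keep the anchor from cancelling the reward. It then bounds the readout gain, and next a weighted mean of the gate. Finally it estimates all four partial derivatives of both the reward and the anchor. The last stage costs a factor $\log^2t$.

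\paragraph{The proof in two inequalities.}
Let $L$ be the loss, $c_0$ the bias, $c_4\le0$ the gain, and $x=e^{c_0}$. For a tilted drift $D$ and constants $G,K$ defined below,
\[
|L-xD|\le Gx^2,
\qquad
\max(-\dot c_0,\,-\dot c_4)\le Kx\quad\text{when }x\le1 .
\]
The first inequality is a barrier. To leave the region where it is small, $x$ would have to raise $L$, and the theorem's basic hypothesis makes $L$ nonincreasing. So $x$ stays small and $L\asymp x$, and the envelope in part~(i) of the theorem gives $L=O(1/t)$. The second inequality is a speed limit. It says that $1/x$ grows at most linearly, which gives $L=\Omega(1/t)$, and that $|c_4|$ grows at rate $O(1/t)$. The anchor's upward pull on the gate can be discarded in both estimates, so we never have to bound it.

\paragraph{Contributions.}
\begin{enumerate}\itemsep1pt
\item \textbf{Law.} We prove $L=\Theta(1/t)$ with explicit constants, without the parameter-space certificate, the tilt bound or the small-$\beta$ condition of \citet{che2026}.
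\item \textbf{Endpoint.} We obtain their bound on the crossing time from error dominance at a single instant. We also prove that the crossing time stabilizes as $\beta\downarrow0$, which they support numerically.
\item \textbf{Transient.} We give an explicit test for the end of the transient and bound its length in the regimes they consider. An example shows that their hypotheses on the window do not bound it in general.
\end{enumerate}

\section{Setting}

The model is that of \citet{che2026}. A signal $s$ has density $p$ with $\E|s|<\infty$, and all expectations are over $s$. An answer is correct with probability $\bar q(s)$, so its expected score is $m(s)=(1+\lambda)\bar q(s)-\lambda\in[-\lambda,1]$, where $\lambda>0$.

\paragraph{Gate and flow.}
Let $\sigma$ be the logistic function. The learner answers with probability $\sigma(v)$, where
\[
v=r+c_0,\qquad r=c_4\phi,\qquad \phi=\sigma(ws+a),\qquad \theta=(w,a,c_4,c_0).
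\]
Write $v_0$ for the logit at the initial point $\theta_0$. For $\beta\ge0$ the objective is $J_\beta=J-\beta\mathcal K$, with
\[
J=\E[\sigma(v)m],\qquad \mathcal K=\E\,\KL\big(\Bern(\sigma(v))\,\|\,\Bern(\sigma(v_0))\big).
\]
The derivative of a Bernoulli KL in its first probability is the difference of the two logits. Gradient flow is therefore
\begin{equation}\label{eq:flow}
\dot\theta=\nabla J_\beta=-\E[\sigma'(v)\,f\,\nabla v],\qquad f:=\beta(v-v_0)-m .
\end{equation}
Since $\sigma'(v)f$ is bounded, solutions exist for all time. We take them to be unique, as is automatic when $\E s^2<\infty$. Uniqueness matters only for the limit $\beta\downarrow0$.

\paragraph{Observables.}
The loss, the weighted gate mean, the anchor share and the tilted drift are
\[
L=-J,\qquad
\bar\sigma=\frac{\E[-\sigma(v)^2m]}{L},\qquad
\rho=\frac{\beta\,\nabla J\cdot\nabla\mathcal K}{\|\nabla J\|^2},\qquad
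D=\E[-e^rm].
\]
Our $D$ is their $D_{\mathrm{eff}}$. The first zeros of $L$ and $D$ are $Z_L$ and $\tilt$. We abbreviate
\[
x=e^{c_0},\qquad G=\E[\max(-m,0)],\qquad K=\lambda+\beta\sup_s|v_0(s)| .
\]
For the endpoint, put $A=-\nabla D$ and define $\xi$ by $\dot\theta=x(A+\xi)$. Their \emph{error-dominance condition} is $\sum_i|A_i\xi_i|\le\frac12\|A\|^2$.

\paragraph{Standing assumptions.}
Throughout, $L(0)>0$ and \textbf{(B1)} $\E m<0$. We call $m$ \emph{single-crossing} if $m(s)(s-s^*)$ has one sign for some $s^*$. This holds for a monotone posterior that crosses the threshold, as in their working model, and their endpoint argument relies on it. We assume it only where we say so.

\section{Anatomy of the Proof}

\subsection{One Scalar Controls the Plateau}

\begin{lemma}[Barrier and speed limit]\label{lem:main}
We have $L=xD+x^2b$, where $b:=\E[e^{2r}(1-\sigma(v))m]$. If $c_4\le0$, then
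\[
|b|\le G,\qquad |\bar\sigma L|\le Gx^2,\qquad D\le G,\qquad L\le Gx .
\]
If also $x\le1$, then $-\dot c_0\le Kx$ and $-\dot c_4\le Kx$.
\end{lemma}

The second lemma is needed only to identify the first zero of $L$ and to show that the endpoint is nondegenerate.

\begin{lemma}[Single crossing]\label{lem:cross}
If $m$ is single-crossing, then $A_{c_4}\ne0$ at every zero of $D$, and $D<0$ at every zero of $L$.
\end{lemma}

\subsection{The Law and Its Endpoint}

\begin{theorem}[Collapse law]\label{thm:main}
Consider the flow \eqref{eq:flow}.

\textup{(i)} \emph{(Envelope.)} If $t<Z_L$ and $\rho\le\frac12$ on $[0,t]$, then
\[
\frac1{L(t)}\ge\frac1{L(0)}+\frac12\int_0^t(1-\bar\sigma)^2\,d\tau .
\]

\textup{(ii)} \emph{(Two-sided law.)} Suppose that $\rho\le\frac12$, $c_4\le0$ and $D\ge\Dl>0$ on $[t_0,T]$, and that the transient is over at $t_0$, meaning
\begin{equation}\label{eq:entry}
x(t_0)\le\frac{\Dl}{2G},\qquad L(t_0)\le\frac{\Dl^2}{5G}.
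\end{equation}
Then for $t_0\le t\le T$,
\begin{equation}\label{eq:law}
\frac{2\Dl/3}{1/x(t_0)+K(t-t_0)}\;\le\;L(t)\;\le\;\frac1{1/L(t_0)+(t-t_0)/8}.
\end{equation}
Moreover, with $\ell(t)=\log\big(1+L(t_0)(t-t_0)/8\big)$,
\begin{equation}\label{eq:logs}
|c_4(t)|\le|c_4(t_0)|+\frac{12K}{\Dl}\,\ell(t),
\qquad
\int_{t_0}^t|\bar\sigma|\,d\tau\le\frac{18G}{\Dl^2}\,\ell(t).
\end{equation}

\textup{(iii)} \emph{(Endpoint.)} Suppose that $D(0)>0$, that $Z:=\tilt$ is finite, and that at time $Z$ error dominance holds and $\delta:=|A_{c_4}|>0$. Then $L$ changes sign at a time whose distance from $Z$ is at most
\begin{equation}\label{eq:end}
(2+o(1))\,\frac{\E[e^{2r}|m|]}{\delta^2}=O(1),
\end{equation}
with $r$ evaluated at $Z$. If $m$ is single-crossing, then $\delta>0$ is automatic and \eqref{eq:end} bounds $|Z_L-Z|$. Finally, for every run, $Z_L(\beta)\to Z_L(0)\in(0,\infty]$ as $\beta\downarrow0$.
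\end{theorem}

The bound \eqref{eq:end} is the one in the appendix of \citet{che2026}, and its $o(1)$ is their plateau approximation. Precisely, it tends to zero with $x(Z)$, uniformly for fixed $p,\lambda$ and bounded $\beta$, $K$, $1/\delta$ and $\gamma:=\max_{[0,Z]}\max(c_4,0)$. Under their sign convention $\gamma=0$.

\begin{proof}[Proof idea]
Part (i) is the chain rule, and part (ii) is the argument of the introduction. For (iii), $D$ passes through zero at speed of order $x$. Both terms of $L=xD+x^2b$ are then of order $x^2$, so $L/x^2$ is asymptotically affine in time. Appendices~\ref{app:lemmas} and~\ref{app:main} give the complete proof.
\end{proof}

The original part (ii) is stated on a window $[T_0,T]$ with $T=c_\star\tilt$ and $c_\star<1$. Its constants may depend on tracked quantities of the run. Besides $\rho\le\frac12$ and $c_4\le0$, it assumes
\begin{equation}\label{eq:extra}
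\beta\|\theta-\theta_0\|_\infty\le\tfrac12D,\qquad
\E e^r\le\bar\Lambda<1,\qquad
\beta|c_4(0)|\bar\Lambda\le\tfrac14(1-\bar\Lambda)\Dl,
\end{equation}
where $\Dl=\min_{[0,T]}D>0$. The next statement recovers it without \eqref{eq:extra}, even for windows that begin inside the transient.

\begin{corollary}[The law on a whole window]\label{cor:window}
Let $\rho\le\frac12$ on $[0,T]$, and let $c_4\le0$ and $D\ge\Dl>0$ on $[T_0,T]$, where $T_0>1$. Let $t_0$ be the first time in $[T_0,T]$ satisfying \eqref{eq:entry}, or $T$ if there is none. If $L(T)>0$, then on $[T_0,T]$
\[
\frac{c_1}t\le L(t)\le\frac{c_2}t,\qquad
|c_4(t)|=O(\log t),\qquad
\frac1t\int_0^t|\bar\sigma|\,d\tau=O\Big(\frac{\log t}t\Big).
\]
The constants depend only on $\Dl,G,K,T_0$ and the run up to $t_0$. The condition $L(T)>0$ is automatic if \eqref{eq:entry} is met in the window. It is also automatic if $m$ is single-crossing and $D>0$ on $[0,T]$.
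\end{corollary}

The original lower bound follows because $\log t\ge\log T_0>0$. That bound itself implies $L(T)>0$, so the proviso excludes no run on which the original conclusion is true.

\subsection{How Long the Transient Lasts}

The two results here are not used in the proof. They explain the role of $T_0$, which the original theorem does not define. Its appendix sets $T_0=4G/((1-\bar\Lambda)\Dl^2)$ and takes the transient to be over by then, with $x\le\Dl/(2G)$. The first result shows that \eqref{eq:entry} is reached in explicit time in the regimes that argument addresses.

\begin{proposition}[The transient ends]\label{prop:entry}
Let $\rho\le\frac12$, $c_4\le0$ and $D\ge\Dl>0$ on $[T_0,T]$. In each case below, \eqref{eq:entry} holds by the stated time, provided that time is at most $T$.

\textup{(a)} If $\bar q$ is increasing and crosses the threshold, and $w\le0$ and $x\le\bar x$ on the window, the time is $T_0+10(1+\bar x)^2G/\Dl^2$.

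\textup{(b)} If \eqref{eq:extra} holds on the window and $x(t_1)\le(1-\bar\Lambda)\Dl/(4G)$ for some $t_1\ge T_0$, the time is $t_1+20G^2/((1-\bar\Lambda)\Dl^3)$.
\end{proposition}

Case (a) describes their reference run, and it recovers the scale $G/\Dl^2$ of their $T_0$. In case (b), the level at $t_1$ is the one at which their bias inequality begins to give its stated rate. For general $m$, no formula like theirs can work.

\begin{proposition}[The window hypotheses do not end it]\label{prop:counter}
There are $p,\theta_0,d>0$ and $\bar\Lambda<1$ with the following property. For every $T>1$, one can choose $m$ and $\beta>0$ so that the standing assumptions hold, and $\rho\le\frac12$, $c_4\le0$, $D\ge d/2$ and \eqref{eq:extra} hold on $[0,T]$, while $L\ge d/2$ on $[0,T]$. Another such choice has $L<0$ on $[1,T]$.
\end{proposition}

\section{Related Work}

The model and the collapse law are due to \citet{che2026}, and theirs is the only earlier proof we know. Our proof of (i) is the same as theirs. From them we also take the comparison of $L$ with $e^{c_0}D$, the variable $e^{-c_0}$, the single-crossing argument for $\delta>0$, and the observation that the powers of $e^{c_0}$ cancel at the endpoint. Proposition~\ref{prop:entry}(b) reworks their bias estimate. The simplification comes from reversing their order of deduction, so that the loss controls the bias, and from bounding the anchor on one side only.

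The envelope is a non-uniform \L{}ojasiewicz argument of the kind used by \citet{mei2020}, who prove matching $1/t$ bounds for tabular softmax policy gradient. A loss of order $1/t$ with logarithmically growing parameters is familiar from exponentially tailed classification losses \citep{soudry2018}. Beginning the analysis once a monotone loss is below a threshold is also standard there \citep{lyu2020}. We use none of these results as an input.

\section{Limitations and Conclusion}

\textbf{Reading of the statement.} We have made three things explicit. Part (i) needs $t<Z_L$, since its left side is negative when $L<0$. Part (ii) has quantitative content only after the transient, and by Proposition~\ref{prop:counter} its constants must reflect the transient's length. Part (iii) is asymptotic in the gate level $x(\tilt)$. \textbf{Scope.} As in the original, $\rho\le\frac12$ and error dominance are hypotheses on the run, and the constants in (ii) degrade as $\Dl\downarrow0$. We do not treat sequence policies or group-normalized estimators.

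\smallskip\noindent\textbf{Conclusion.} On the plateau the loss and $e^{c_0}$ are comparable. An upper bound on the first and a lower bound on the second therefore determine the rate, and it is exactly $1/t$.

\begin{thebibliography}{9}
\bibitem[Che et~al.(2026)]{che2026}
X.~Che, Y.~Yuan, W.~Zhao, and C.~Yu. Abstention as an action can kill both the reward gradient and the KL anchor: Collapse law and repair for error-penalized reinforcement learning. arXiv:2608.00301, 2026.
\bibitem[Chow(1970)]{chow1970}
C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 16(1):41--46, 1970.
\bibitem[Hartman(1964)]{hartman1964}
P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.
\bibitem[Kalai et~al.(2025)]{kalai2025}
A.~T. Kalai, O.~Nachum, S.~S. Vempala, and E.~Zhang. Why language models hallucinate. arXiv:2509.04664, 2025.
\bibitem[Lyu and Li(2020)]{lyu2020}
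K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{ICLR}, 2020.
\bibitem[Mei et~al.(2020)]{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020.
\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{Journal of Machine Learning Research}, 19, 2018.
\end{thebibliography}

\appendix

\section{Proofs of the Lemmas}\label{app:lemmas}

From here on, $\sigma$ without an argument means $\sigma(v)$.

\paragraph{Proof of Lemma~\ref{lem:main}.}
The formula for $L$ follows from $\sigma=e^v-e^{2v}(1-\sigma)$. By (B1), $|\E[\psi m]|\le G$ whenever $0\le\psi\le1$. If $c_4\le0$, then $e^r\le1$ and $\sigma'(v)\le\sigma\le x$. The four bounds follow on taking $\psi$ to be $e^{2r}(1-\sigma)$, $\sigma^2/x^2$, $e^r$ and $\sigma/x$. If also $x\le1$, then $v\le0$ and hence $f\le K$. By \eqref{eq:flow},
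\[
-\dot c_0=\E[\sigma'(v)f]\le Kx,\qquad -\dot c_4=\E[\sigma'(v)f\phi]\le Kx. \tag*{$\square$}
\]

\paragraph{Proof of Lemma~\ref{lem:cross}.}
A star denotes the value at $s^*$. If $D=0$, then (B1) forces $r$ to be nonconstant, so $\phi$ is strictly monotone. Hence $A_{c_4}=\E[e^rm(\phi-\phi^*)]\ne0$, because the integrand has one sign and is not almost surely zero. If $L=0$, then $\E[\sigma m]=0$, and so
\[
\E m=\E[\sigma m(e^{-v}-e^{-v^*})],\qquad
xD=\E[\sigma m(e^{v^*}-e^v)].
\]
The first integrand has one sign, since $v$ is monotone in $s$. The second is the first multiplied by $e^{v+v^*}>0$. Thus $\E m<0$ gives $D<0$. \qed

\section{Proof of Theorem~\ref{thm:main} (Collapse Law)}\label{app:main}

\paragraph{(Envelope.)}
We have $\dot L=-(1-\rho)\|\nabla J\|^2$ and $\partial_{c_0}J=\E[\sigma(1-\sigma)m]=-(1-\bar\sigma)L$. So $L$ is nonincreasing while $\rho\le\frac12$, and if also $L>0$, then
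\begin{equation}\label{eq:env}
\frac d{dt}\frac1L\ge\frac12(1-\bar\sigma)^2 .
\end{equation}
Integrating proves (i).

\paragraph{(Barrier.)}
On $[t_0,T]$, Lemma~\ref{lem:main} and monotonicity give
\[
x(\Dl-Gx)\le L\le\frac{\Dl^2}{5G}.
\]
For $x\in[\Dl/(3G),\,\Dl/(2G)]$ the left side is at least $2\Dl^2/(9G)$, which exceeds the right side. So $x$ avoids this interval. It does not start above the interval, hence $x<\Dl/(3G)\le\frac13$ throughout. Consequently
\begin{equation}\label{eq:trap}
L\ge\tfrac23\Dl\,x,\qquad
|\bar\sigma|\le\frac{Gx^2}L\le\frac{3G}{2\Dl}\,x\le\frac12 .
\end{equation}

\paragraph{(The two rates.)}
By \eqref{eq:env}, \eqref{eq:trap} and the speed limit,
\[
\frac d{dt}\frac1L\ge\frac18,\qquad
\frac d{dt}\frac1x=-\frac{\dot c_0}x\le K .
\]
Integrating both and using $L\ge\frac23\Dl x$ gives \eqref{eq:law}. Its upper bound yields
\[
\int_{t_0}^tx\,d\tau\le\frac3{2\Dl}\int_{t_0}^tL\,d\tau\le\frac{12}{\Dl}\,\ell(t).
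\]
Since $|c_4|=-c_4$ grows at rate at most $Kx$, and $|\bar\sigma|\le3Gx/(2\Dl)$, we obtain \eqref{eq:logs}. This proves (ii).

\paragraph{(Endpoint.)}
Let $x_*=x(Z)\le1$. Constants $C$ may depend on the same quantities as the $o(1)$. On $[0,Z]$ we have $f\le K+\beta(c_0+\gamma)$. The right side starts positive, and $\dot c_0>0$ whenever it is negative, so it stays nonnegative. Thus $\beta|c_0(Z)|\le C$. On the unit ball around $\theta_Z$ we therefore have $r\le C$ and $|f|\le C(1+|r|)$.

On this ball the three functions
\[
b,\qquad A=\E[e^rm\nabla r],\qquad \nabla J_\beta/x=-\E[e^r(1-\sigma)^2f\nabla v]
\]
are bounded and uniformly continuous, with the same bounds for all the runs considered. To see this, put $S=1+|s|$. From $\nabla v=(rs(1-\phi),\,r(1-\phi),\,\phi,\,1)$ we get $\|\nabla^kv\|\le C(1+|r|)S^k$ for $k=1,2$. The factor $e^r$ absorbs all powers of $|r|$, so each integrand is at most $CS$ and its gradient is at most $CS^2$. A displacement of size $\eta$ then changes each function by at most $C\,\E\min(S,\eta S^2)$, which tends to zero with $\eta$.

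In particular $\|\dot\theta\|\le Cx_*$ on the ball. Over a bounded time from $Z$, the parameters therefore move by $O(x_*)$, the three functions change by $o(1)$, and $x=x_*(1+o(1))$. Let $\kappa$ be the value of $A\cdot\dot\theta/x$ at $Z$. Error dominance gives $\kappa\ge\frac12\|A\|^2\ge\frac12\delta^2$. Now $D(Z)=0$ and $\dot D=-A\cdot\dot\theta=-x_*(\kappa+o(1))$, so Lemma~\ref{lem:main} gives
\[
L(Z+\tau)=x_*^2\,\big(b(Z)-\kappa\tau+o(1)\big),
\]
uniformly for bounded $\tau\ge-Z$. Hence $L$ changes sign at $\tau=b(Z)/\kappa+o(1)$. This sign change lies within the run because $L(0)>0$.

Finally, $|b(Z)|/\kappa\le2\,\E[e^{2r}|m|]/\delta^2$. The right side is at least $2/\E|m|$ by Cauchy--Schwarz, so the additive $o(1)$ can be written as in \eqref{eq:end}. If $m$ is single-crossing, Lemma~\ref{lem:cross} gives $\delta>0$ and $Z_L>Z$. Then $Z_L$ lies between $Z$ and the sign change just found.

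\paragraph{(Weak anchors.)}
We use a standard fact: if a vector field is continuous in the state and a parameter, and its initial value problems have unique solutions, then the solutions depend continuously on the parameter, uniformly on compact time intervals \citep[Chapter~V, Theorem~2.1]{hartman1964}. So as $\beta\downarrow0$, the loss converges locally uniformly to the loss $L^0$ of the unanchored run. Since $L^0>0$ before $Z_L(0)$, we get $\liminf Z_L(\beta)\ge Z_L(0)$. If $Z_L(0)$ is finite, the unanchored solution is nonconstant, so by uniqueness it meets no critical point of $J$. Then $L^0$ is strictly decreasing, and is negative after $Z_L(0)$. This gives $\limsup Z_L(\beta)\le Z_L(0)$ and completes (iii). \qed

\paragraph{Proof of Corollary~\ref{cor:window}.}
On $[0,t_0]$, monotonicity gives $0<L(t_0)\le L\le L(0)$, and hence $|\bar\sigma|\le G/L(t_0)$. After $t_0$, apply \eqref{eq:law} and \eqref{eq:logs}. One may take
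\[
c_2=8+t_0L(0),\qquad
c_1=\min\Big\{T_0L(t_0),\ \frac{2\Dl/3}{K+1/(T_0x(t_0))}\Big\}.
\]
The two sufficient conditions for $L(T)>0$ come from \eqref{eq:law} and Lemma~\ref{lem:cross}. \qed

\section{The Transient: Bounds and a Negative Result}\label{app:transient}

\paragraph{Proof of Proposition~\ref{prop:entry}.}
(a) Here $m$ and $v$ are both nondecreasing in $s$, so $m(\sigma-\sigma^*)\ge0$. For every weight $\omega\ge0$ it follows that
\[
\E[-m\omega(1-\sigma)]\ge(1-\sigma^*)\,\E[-m\omega],
\qquad\text{and}\qquad 1-\sigma^*\ge\frac1{1+x}.
\]
Taking $\omega=e^v$ gives $L\ge\Dl x/(1+x)>0$. Taking $\omega=\sigma$ then gives $1-\bar\sigma\ge1/(1+\bar x)$. By \eqref{eq:env}, $L\le\Dl^2/(5G)$ at the stated time. At that time $x/(1+x)\le\Dl/(5G)\le\frac15$, so $x\le\Dl/(4G)$.

(b) Put $\epsilon=(1-\bar\Lambda)\Dl$. Since $|v-v_0|\le2\|\theta-\theta_0\|_\infty+|c_4(0)|$ and $(1-\sigma)^2\ge1-2x$, the conditions \eqref{eq:extra} give
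\[
\frac d{dt}\frac1x=\E[e^r(1-\sigma)^2f]
\ge D-2Gx-\bar\Lambda\big(D+\beta|c_4(0)|\big)
\ge\tfrac34\epsilon-2Gx .
\]
Once $x\le\epsilon/(4G)$, it stays so, and $1/x$ grows at rate at least $\epsilon/4$. At the stated time $x\le\Dl^2/(5G^2)$. This implies \eqref{eq:entry}, because $L\le Gx$ and $\Dl\le G$. \qed

\paragraph{Proof of Proposition~\ref{prop:counter}.}
Take $p$ standard normal and $\theta_0=(1,0,-1,0)$, so that $v_0=-\phi$. At $\theta_0$, the numbers $L$, $D$, $\E m$ and the four coordinates of $\nabla J$ are linear functionals of $m$ with bounded kernels. After division by $\sigma'(v_0)$, the seven kernels span the same space as
\[
1,\quad\phi,\quad\phi^2,\quad e^{\phi},\quad e^{-\phi},\quad e^{-2\phi},\quad\phi(1-\phi)\log\frac\phi{1-\phi}.
\]
These functions are linearly independent on $(0,1)$. So for some $d>0$, any seven values in $[-d,d]$ are attained by an $m$ with $|m|\le\min(1,\lambda)$.

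Choose $D(0)=-\E m=d$ and $\|\nabla J(\theta_0)\|=\eta$, and let $L(0)$ be $d$ or $\eta^3$. Near $\theta_0$ the Hessian of $J$ has norm at most some $H$ independent of these choices. For $\beta=0$ this gives $\eta e^{-Ht}\le\|\nabla J\|\le\eta e^{Ht}$. Given $T$ and small $\eta$, the run therefore stays within $O(\eta)$ of $\theta_0$ on $[0,T]$. There $c_4<0$, $D>d/2$, and $\E e^r$ is below a fixed $\bar\Lambda<1$. In the first case $L>d/2$ on $[0,T]$. In the second, $L\le\eta^3-\eta^2e^{-2H}<0$ on $[1,T]$. These strict inequalities persist for small $\beta>0$. For small $\beta$ the conditions \eqref{eq:extra} also hold, and so does $\rho\le\frac12$, since $\nabla J$ stays away from zero. \qed

\end{document}
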